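# Norm Adaptivity: Nearly Minimax Regret for Functions That Are Strongly Convex in an Unknown Euclidean Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

When the losses are strongly convex and Lipschitz in a known Euclidean norm, online gradient descent has $O(\log T)$ regret in every dimension. If the matrix that defines the norm is unknown, the best existing bounds for gradient feedback multiply $\log T$ by either the dimension $d$ or the condition number of the matrix. We show that the true price is additive. We give an algorithm that observes one gradient per round and has regret $O(\log T+d\log(1+\min\{d,\log T\}))$, whatever the condition number. Its leading constant can be made arbitrarily close to that of gradient descent with knowledge of the norm. We also prove an $\Omega(\log T+d/\log^2 d)$ lower bound, which holds for randomized learners against an oblivious adversary, even if they query each loss polynomially many times before discarding it. These results determine the minimax regret up to logarithmic factors in $d$, which affect only the additive term.

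## 1 Introduction

Online convex optimization (OCO) is a repeated game over a convex domain $\Omega\subseteq\mathbb R^d$ (Zinkevich, 2003). In round $t$, the learner commits to a point $w_t\in\Omega$, pays $f_t(w_t)$ for a convex function $f_t$, and observes the gradient $\nabla f_t(w_t)$. Its goal is to control
$$
\operatorname{Regret}(T)=\sum_{t=1}^T f_t(w_t)-\min_{w\in\Omega}\sum_{t=1}^T f_t(w).
$$

Suppose that every $f_t$ is $1$-strongly convex and $G$-Lipschitz in the norm $\|x\|_H=\sqrt{x^\top Hx}$. Online gradient descent (OGD) with preconditioner $H^{-1}$ then has regret at most $\frac12G^2(1+\ln T)$ (Hazan et al., 2007). This bound is free of the dimension, but the learner must know $H$. That is a demanding requirement. For instance, if $f_t(w)=\phi_t(Aw)$ with well-conditioned functions $\phi_t$ and an unknown linear map $A$, the relevant matrix is $A^\top A$.

Without $H$, two guarantees are available. One can ignore the geometry and obtain $O(\kappa G^2\log T)$, where $\kappa$ is the condition number of $H$. Alternatively, one can use only exp-concavity and obtain $O(dG^2\log T)$ from online Newton step (ONS). Universal algorithms attain the smaller of the two (Wang et al., 2019; Zhang et al., 2022), and to our knowledge no better bound is known. This raises a basic question: how much does it cost not to know the norm?

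We answer this question up to logarithmic factors in $d$. Our algorithm, Follow the Leading Norm (FLN), optimizes the decision and the norm together in one convex program. It satisfies
$$
\operatorname{Regret}(T)=O\Big(G^2\big(\log T+d\log(1+\min\{d,\log T\})\big)\Big).
$$
Thus the dimension no longer multiplies $\log T$, and the condition number does not appear. Conversely, we show that an additive term of order $G^2d/\log^2d$ is unavoidable. Finally, we extend the upper bound to unknown $G$ and to norms that change between intervals.

## 2 Related work

Two lines of research are closest to our problem.

### 2.1 Unknown curvature

Hazan et al. (2007) established logarithmic regret for strongly convex and exp-concave functions. For a known norm, the $\log T$ rate is minimax optimal (Abernethy et al., 2008).

MetaGrad (van Erven and Koolen, 2016) achieves the rate of ONS without knowing the exp-concavity parameter. Maler (Wang et al., 2019) and the strategy of Zhang et al. (2022) also adapt to an unknown scalar modulus of strong convexity. Recent work adds problem-dependent bounds (Zhao et al., 2025) and treats varying curvature with a single leader (Asgari, 2026). For our function class, such guarantees have one of two drawbacks:

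- Bounds for strongly convex functions refer to a fixed norm, so they lose a factor of $\kappa$.
- Bounds for exp-concave functions use one direction of curvature per round, so they lose a factor of $d$.

Follow-the-leader on the true losses has $O(G^2\log T)$ regret (Shalev-Shwartz and Kakade, 2008). It is independent of the coordinates, so it does not need $H$. However, it repeatedly evaluates all past losses at new points, which gradient feedback does not permit.

### 2.2 Learning a preconditioner

AdaGrad (Duchi et al., 2011) and the method of Cutkosky and Sarlós (2019) adapt a preconditioner to the gradients of general convex losses, and have $\sqrt T$-type regret. Gupta et al. (2017) derive AdaGrad and ONS by minimizing a potential over matrices. Mukkamala and Hein (2017) obtain logarithmic regret with diagonal preconditioners, which are tied to a given basis.

Our algorithm uses the joint convexity of $(x,P)\mapsto x^\top P^{-1}x$. Argyriou et al. (2008) used the same fact to learn a regularization matrix in multi-task learning.

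## 3 Main results

After stating the assumptions, we describe the algorithm, the lower bound, and an extension.

### 3.1 Preliminaries

We write $\|\cdot\|$ for the standard Euclidean norm. The losses may be nonsmooth, in which case $\nabla f_t(w)$ denotes the subgradient that the learner receives.

**Assumption 1.** The domain $\Omega$ is compact and convex, with nonempty interior.

**Assumption 2.** There are a matrix $H\succ0$ and a number $G>0$ such that, for all $t$ and all $w,w'\in\Omega$,
$$
f_t(w')\ge f_t(w)+\langle\nabla f_t(w),w'-w\rangle+\tfrac12\|w'-w\|_H^2,
\qquad \|\nabla f_t(w)\|_{H^{-1}}\le G. \tag{1}
$$

The learner knows $\Omega$ and $T$, and until Section 3.4 it also knows $G$. It is told nothing about $H$.

Let $\{x:\|x\|_{C_0^{-1}}\le1\}$ be the ellipsoid of least volume containing $\Omega-\Omega$. For a ball of diameter $D$, we have $C_0=D^2I$.

**Lemma 1.** Under Assumptions 1 and 2, $\operatorname{tr}(HC_0)\le4dG^2$.

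*Proof.* Adding (1) to the same inequality with $w,w'$ exchanged gives $\|w-w'\|_H^2\le2G\|w-w'\|_H$. Hence $\|x\|_H\le 2G$ on $\Omega-\Omega$. By John's theorem (John, 1948), $C_0=\sum_i\omega_ix_ix_i^\top$ with $x_i\in\Omega-\Omega$, $\omega_i\ge0$ and $\sum_i\omega_i=d$. The claim follows. ∎

#### 3.1.1 Technical challenge

The usual way to remove a parameter is to run one expert for each value in a grid. Here the parameter is a matrix. Covering all matrices of condition number at most $\kappa$ gives a meta-regret of order $d^2\log\kappa$ and requires exponentially many experts. Moreover, Assumption 2 does not bound $\kappa$. Estimating $H$ from gradient differences also fails, because consecutive gradients belong to different functions.

We instead treat $P=H^{-1}$ as a second decision variable. The difficulty is to keep $P$ stable. The natural regularizer $-\ln\det P$ does this, but its range brings back a term $d\log\kappa$. We therefore measure $P$ relative to the learner's own movement. Strong convexity rewards that movement, and the reward pays for the growth of the regularizer.

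### 3.2 An algorithm that learns the norm

Fix $T\ge3$ and $\varepsilon\in(0,1]$, and set
$$
\lambda=\frac12-\frac\varepsilon4,\qquad \beta=\frac{12}{\varepsilon},\qquad a=\min\{d,\ln T\}.
$$
Let $g_t=\nabla f_t(w_t)/G^2$. We record the movement of the learner by
$$
m_t=\frac1t\sum_{s=1}^tw_s,\qquad y_1=0,\quad y_t=w_t-m_{t-1}\ (t\ge2),\qquad C_t=C_0+\sum_{s=1}^ty_sy_s^\top .
$$
The candidate matrices are those consistent with the observed gradients:
$$
\mathcal P_t=\{P:\ 0\prec P\preceq TC_0,\ \ g_s^\top Pg_s\le1\text{ for all }s\le t\}.
$$
The objective is
$$
F_t(w,P)=\sum_{s=1}^t\Big(\langle g_s,w-w_s\rangle+\lambda\|w-w_s\|_{P^{-1}}^2+\frac1\beta\|y_s\|_{P^{-1}}^2\Big)+\beta\ln\det(I+aC_tP^{-1}). \tag{2}
$$

**Algorithm 1: Follow the Leading Norm (FLN)**

1. Choose any $w_1\in\Omega$.
2. For $t=1,\dots,T$:
   - Play $w_t$ and observe $g_t$.
   - Compute $(w_{t+1},P_{t+1})\in\arg\min_{\Omega\times\mathcal P_t}F_t$.

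The minimum is attained, because $P$ is bounded and the last term of (2) diverges as $P$ becomes singular. We verify in Section 4 that $F_t$ is jointly convex.

**Theorem 1.** Under Assumptions 1 and 2, for every $\tau\le T$, FLN satisfies
$$
\operatorname{Regret}(\tau)\le G^2\left[\Big(\frac12+\varepsilon\Big)\ln T+\frac{13d}{\varepsilon}\ln\frac{864\min\{d,\ln T\}}{\varepsilon^2}\right].
$$

**Remark.** With $\varepsilon=1$, the regret is both $O(G^2(\log T+d\log\log T))$ and $O(G^2(\log T+d\log 2d))$. For fixed $d$, the choice $\varepsilon=(\ln T)^{-1/2}$ gives $(\frac12+o(1))G^2\ln T$. This is the leading term of OGD with knowledge of $H$.

**Remark.** FLN can be run with $O(d^2)$ memory. Up to a constant, $F_t$ is determined by two vectors and two matrices; see (3) below. After each minimization, the gradient constraints can be replaced by their average, weighted by the Lagrange multipliers, or dropped if all multipliers vanish. This preserves the minimizer and excludes no feasible matrix, which is all the proof needs. Each round then solves a convex program whose size is independent of $t$.

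### 3.3 A nearly matching lower bound

Our lower bound allows much richer feedback. An oracle is *local* if it gives the same answer at $w$ for any two functions that agree near $w$. Values, gradients and Hessians are examples. An *$N$-query learner* commits to $w_t$ and then makes at most $N$ adaptive local queries to $f_t$, the first of them at $w_t$. It has no access to $f_t$ in other rounds. Its memory and computation are unlimited.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $\Omega$ be a Euclidean ball in $\mathbb R^d$, and let $d\ge2$, $T\ge8d^3$ and $G>0$. For every randomized $N$-query learner, some fixed sequence of losses satisfying Assumption 2 forces
$$
\mathbb E[\operatorname{Regret}(T)]\ge cG^2\left(\ln T+\frac{d}{\ln d\,\ln(dN)}\right).
$$

**Remark.** For $N=\operatorname{poly}(d)$, the minimax regret divided by $G^2$ therefore lies between $\Omega(\log T+d/\log^2d)$ and $O(\log T+d\log d)$. The hard matrices have condition number only $O(d\log d)$. Since follow-the-leader has dimension-free regret, the theorem also shows that further queries to the current loss cannot replace access to old losses.

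### 3.4 A parameter-free and adaptive extension

Suppose now that the losses are convex and that we know only a bound $R\ge|\langle\nabla f_t(w),w-w'\rangle|$, valid for all $t$ and all $w,w'\in\Omega$. We combine copies of FLN using the tilted average of van Erven and Koolen (2016), in the sleeping-expert form of Zhang et al. (2019). As in Zhang et al. (2022), each copy works on the original losses.

Let $\mathcal I$ consist of $[1,T]$ and all intervals $[i2^k,(i+1)2^k-1]\subseteq[1,T]$ with $i\ge1$ and $k\ge0$. Create an expert $e=(I,j)$ for each $I\in\mathcal I$ and $j=0,\dots,\lceil\log_2T\rceil$. It is active during $I$, where it runs FLN with horizon parameter $T$, $\varepsilon=1$, and $2^jR$ in place of $G^2$. Its learning rate is $\eta_e=2^{-j}/(2R)$, and its initial weight is $\pi_e=1$.

Given the predictions $w_t^e$ of the active experts, we play and update as follows:
$$
w_t=\frac{\sum_{e\text{ active}}\pi_e\eta_ew_t^e}{\sum_{e\text{ active}}\pi_e\eta_e},\qquad
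\pi_e\leftarrow\pi_e\big(1+\eta_e\langle\nabla f_t(w_t),w_t-w_t^e\rangle\big)\quad(e\text{ active}).
$$

**Theorem 3.** This algorithm uses $O(\log^2T)$ gradients per round. On every interval of length $\tau$ whose losses satisfy (1) for some $H$ and $G$, its regret is
$$
O\big((G^2+R)(\log T+d\log 2a)\log2\tau\big).
$$
On the interval $[1,T]$, the factor $\log2\tau$ can be omitted.

**Remark.** Both $H$ and $G$ may differ between intervals. The exp-concave bound of Zhang et al. (2019), which needs only one gradient per round, scales as $d\log T\log\tau$ on this class.

## 4 Analysis

We prove each theorem first and its supporting lemmas afterwards.

### 4.1 Proof of Theorem 1

Dividing $f_t$ and $H$ by $G^2$, we may assume $G=1$. The standard recursion for the sample variance gives, for every $M\succ0$ and every $w$,
$$
\sum_{s=1}^t\|w-w_s\|_M^2=t\|w-m_t\|_M^2+\sum_{s=1}^t\frac{s-1}{s}\|y_s\|_M^2. \tag{3}
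$$

Let $\Phi_t=\min_{\Omega\times\mathcal P_t}F_t$ and $q_t=y_t^\top C_{t-1}^{-1}y_t$. The main step is to show that $\Phi_t$ decreases slowly.

**Lemma 2.** We have $\Phi_1\ge-\frac1{4\lambda}$ and, for $t\ge2$,
$$
\Phi_t\ge\Phi_{t-1}-\frac1{4\lambda(t-1)}-\frac{q_t}{a\beta}.
$$

Since $y_t\in\Omega-\Omega$, we have $q_t\le\|y_t\|^2_{C_0^{-1}}\le1$. The usual determinant argument yields
$$
\sum_{t=2}^\tau q_t\le2\sum_{t=2}^\tau\ln(1+q_t)=2\ln\det(C_0^{-1}C_\tau)\le2d\ln\frac{d+\tau-1}{d}\le2d\ln T.
$$
Also $\frac1{4\lambda}=\frac1{2-\varepsilon}\le\frac{1+\varepsilon}2$ and $\frac{d\ln T}a\le d+\ln T$. Summing Lemma 2, we obtain
$$
-\Phi_\tau\le\frac{1+\varepsilon}2(2+\ln T)+\frac\varepsilon6(d+\ln T). \tag{4}
$$

We next bound $\Phi_\tau$ from above. Let $\widetilde H=H+C_0^{-1}/T$. Its inverse is at most $H^{-1}$ and at most $TC_0$, so it belongs to $\mathcal P_\tau$. Fix $w\in\Omega$, and put
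$$
V=\sum_{t=1}^\tau\|w-w_t\|_{\widetilde H}^2\le1+\sum_{t=1}^\tau\|w-w_t\|_H^2. \tag{5}
$$
By (3) and $y_1=0$, we have $\sum_t\|y_t\|^2_{\widetilde H}\le2V$. Lemma 1 then gives $\operatorname{tr}(\widetilde HC_\tau)\le5d+2V$.

Apply the AM–GM inequality, followed by $\ln x\le\ln x_0+x/x_0-1$ with $x_0=6a\beta^2\ge1+5a$:
$$
\beta\ln\det(I+aC_\tau\widetilde H)\le\beta d\ln\Big(1+5a+\frac{2aV}d\Big)\le\beta d\ln(6a\beta^2)+\frac V{3\beta}.
$$
Because $\lambda+\frac2\beta+\frac1{3\beta}\le\frac12$, it follows that
$$
\Phi_\tau\le F_\tau(w,\widetilde H^{-1})\le\sum_{t=1}^\tau\langle g_t,w-w_t\rangle+\frac V2+\beta d\ln(6a\beta^2). \tag{6}
$$

Combining (1) with (4)–(6), we get
$$
\begin{aligned}
\sum_{t=1}^\tau\big(f_t(w_t)-f_t(w)\big)
&\le\sum_{t=1}^\tau\langle g_t,w_t-w\rangle-\frac V2+\frac12\\
&\le\Big(\frac12+\varepsilon\Big)\ln T+\frac{12d}\varepsilon\ln\frac{864a}{\varepsilon^2}+\frac52+\frac d6.
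\end{aligned}
$$
The last two terms sum to at most $d\ln864$, which proves the theorem. ∎

### 4.2 Proof of Lemma 2

We need two Bregman divergences. For the function $(x,P)\mapsto x^\top P^{-1}x$, the linearization at $(x',P')$ is $2\zeta^\top x-\zeta^\top P\zeta$, where $\zeta=P'^{-1}x'$. Its Bregman divergence is therefore
$$
\|x-PP'^{-1}x'\|_{P^{-1}}^2\ge0. \tag{7}
$$
The regularizer is handled by the following lemma.

**Lemma 3.** Let $A,P,P'\succ0$ and $\rho(P)=\ln\det(I+AP^{-1})$. Set
$$
B=\rho(P)-\rho(P')-\langle\nabla\rho(P'),P-P'\rangle,\qquad \Gamma=P^{-1}-P'^{-1}.
$$
Then $B\ge0$. If $B\le\frac14$, then for every $y$,
$$
\|\Gamma y\|_P^2\le4B\,y^\top(P^{-1}+A^{-1})y.
$$

In particular, every term of (2) is convex.

Fix $(w,P)\in\Omega\times\mathcal P_t$, and let $r=\|w-w_t\|_{P^{-1}}$. The constraint $\|g_t\|_P\le1$ gives
$$
\langle g_t,w-w_t\rangle+\lambda r^2\ge-r+\lambda r^2\ge-\frac1{4\lambda}. \tag{8}
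$$
The other terms of $F_1$ are nonnegative, so this proves the claim for $t=1$.

For $t\ge2$, define $B$ and $\Gamma$ as in Lemma 3 with $A=aC_{t-1}$ and $P'=P_t$. Let $v=w-m_{t-1}-PP_t^{-1}y_t$.

The pair $(w_t,P_t)$ minimizes $F_{t-1}$ over a convex set containing $(w,P)$. By first-order optimality, $F_{t-1}(w,P)-\Phi_{t-1}$ is at least the Bregman divergence of $F_{t-1}$ between these points. Rewrite $F_{t-1}$ using (3). Keep the divergences of $\lambda(t-1)\|w-m_{t-1}\|^2_{P^{-1}}$ and of the regularizer, and discard the others, which are nonnegative. By (7),
$$
F_{t-1}(w,P)-\Phi_{t-1}\ge\lambda(t-1)\|v\|_{P^{-1}}^2+\beta B.
$$
The regularizer is nondecreasing in $C_t$. Hence
$$
F_t(w,P)-\Phi_{t-1}\ge\lambda(t-1)\|v\|_{P^{-1}}^2+\beta B-r+\lambda r^2+\frac1\beta\|y_t\|_{P^{-1}}^2. \tag{9}
$$

If $B>\frac14$, then by (8) the right side is at least $\frac\beta4-\frac1{4\lambda}>0$.

If $B\le\frac14$, we use the identity $w-w_t=v-P\Gamma y_t$. Lemma 3 and the AM–GM inequality give
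$$
\begin{aligned}
r&\le\|v\|_{P^{-1}}+\|\Gamma y_t\|_P
\le\|v\|_{P^{-1}}+2\sqrt{B\big(\|y_t\|_{P^{-1}}^2+q_t/a\big)}\\
&\le\lambda(t-1)\|v\|_{P^{-1}}^2+\frac1{4\lambda(t-1)}+\beta B+\frac1\beta\|y_t\|_{P^{-1}}^2+\frac{q_t}{a\beta}.
\end{aligned}
$$
Substituting this into (9) and minimizing over $(w,P)$ proves the lemma. ∎

### 4.3 Proof of Lemma 3

Let $Q=(P^{-1}+A^{-1})^{-1}$ and $Q'=(P'^{-1}+A^{-1})^{-1}$. Then $Q\preceq P$ and $\Gamma=Q^{-1}-Q'^{-1}$. Moreover,
$$
\rho(P)=\ln\det A-\ln\det Q,\qquad\nabla\rho(P')=-P'^{-1}Q'P'^{-1}.
$$
Expanding the two expressions for $\Gamma$ shows that
$$
P'^{-1}(P-P')P'^{-1}=\Gamma P\Gamma-\Gamma,\qquad Q'^{-1}(Q-Q')Q'^{-1}=\Gamma Q\Gamma-\Gamma.
$$
Let $\sigma_1,\dots,\sigma_d>0$ be the eigenvalues of $Q^{1/2}Q'^{-1}Q^{1/2}$. These identities give
$$
\begin{aligned}
B&=-\ln\det(Q'^{-1}Q)+\operatorname{tr}\big(Q'(\Gamma P\Gamma-\Gamma)\big)\\
&=\underbrace{\sum_{i=1}^d(\sigma_i-1-\ln\sigma_i)}_{B_1}+\underbrace{\operatorname{tr}\big(Q'\Gamma(P-Q)\Gamma\big)}_{B_2}.
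\end{aligned}
$$
Both $B_1$ and $B_2$ are nonnegative.

Suppose that $B\le\frac14$. Since $1-\ln2>\frac14$, every $\sigma_i$ is at most $2$. On $(0,2]$ we have $\sigma-1-\ln\sigma\ge(\sigma-1)^2/4$. The eigenvalues of $Q^{1/2}\Gamma Q^{1/2}$ are $1-\sigma_i$, so
$$
y^\top\Gamma Q\Gamma y\le\max_i(1-\sigma_i)^2\,y^\top Q^{-1}y\le4B_1\,y^\top Q^{-1}y.
$$
Furthermore, $yy^\top\preceq(y^\top Q'^{-1}y)Q'$ and $Q'^{-1}\preceq2Q^{-1}$. Thus
$$
y^\top\Gamma(P-Q)\Gamma y\le B_2\,y^\top Q'^{-1}y\le2B_2\,y^\top Q^{-1}y.
$$
Adding the last two inequalities proves the claim. ∎

### 4.4 Proof of Theorem 2

It suffices to prove the two terms separately. By rescaling the variables and the losses, we may choose the radius of $\Omega$ and the value of $G$ in each construction.

**The logarithmic term.** This part is classical. On the unit ball, let $f_t(w)=\frac12\|w-\chi_te_1\|^2$, where $p$ is uniform on $[0,1]$ and the $\chi_t$ are independent Bernoulli$(p)$ given $p$. Assumption 2 holds with $H=I$ and $G=2$. The expected regret against $pe_1$ in round $t$ is at least
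$$
\tfrac12\mathbb E\operatorname{Var}(p\mid\chi_1,\dots,\chi_{t-1})=\frac1{12(t+1)}.
$$
These terms sum to $\Omega(\ln T)$.

**The construction for the second term.** Let $\Omega$ be the ball of radius $1/d$ centered at zero. Set
$$
J=\lceil\log_2d\rceil,\quad n=8^J,\quad\ell=4\ln(nN),\quad\alpha=\frac1{20n\ell},\quad K=1+2J+16\ln n.
$$
Then $d^3\le n\le T$. We may assume $\ell\le d$, since otherwise the second term of the theorem is bounded by a constant. In particular, $d\ge9$.

Draw $\xi_1,\dots,\xi_n$ independently and uniformly from $\{\pm1\}^d$, and define
$$
c_t=-\alpha\sum_{s\le t}\xi_s,\qquad u=c_n,\qquad z_t=u-c_t.
$$
The comparator will be $u$. Its displacement $z_t$ from the center $c_t$ depends only on signs drawn after round $t$.

We choose a norm in which all these displacements are short. The choice uses the binary-tree decomposition of partial sums, familiar from private counting (Dwork et al., 2010). For each $j=1,\dots,J$, split $\{1,\dots,n\}$ into $2^j$ equal consecutive blocks, and let $\mathcal S$ contain all these blocks. Put
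$$
Z_S=\sum_{s\in S}\xi_s,\qquad P=\frac1dI+\frac1{dn}\sum_{S\in\mathcal S}Z_SZ_S^\top,\qquad H=P^{-1}\preceq dI.
$$

**Lemma 4.** For every $t\le n$, we have $\mathbb E\|z_t\|_H^2\le\alpha^2dn(J+1)$. In addition, the following event $\mathcal E$ has probability at least $1-(2d+2)/n^3$:
$$
\operatorname{tr}P\le K,\qquad \max_{t\le n}\|\xi_t\|_P^2\le2K,\qquad \max_{t\le n}\|c_t\|\le1/d.
$$

The next lemma hides a direction of low loss inside an isotropic quadratic. Its construction from tangent planes is related to the wall function of Bubeck et al. (2019).

**Lemma 5.** Given $0\prec H\preceq dI$, $z\in\mathbb R^d$ and $b>0$, there is a function $h:\mathbb R^d\to\mathbb R$ such that:

1. $h-\frac12\|\cdot\|_H^2$ is convex.
2. Every subgradient of $h$ at $y$ has Euclidean norm at most $4d\|y\|$.
3. $h(z)\le\frac32\|z\|_H^2+\frac92db^2$.
4. If $\langle y,z\rangle\le b\|y\|$, then $h$ agrees with $d\|\cdot\|^2$ near $y$.

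Let $h_t$ be this function for $z=z_t$ and $b=\alpha\sqrt{2n\ell}$. On $\mathcal E$, define
$$
f_t(w)=
\begin{cases}
\langle\xi_t,w\rangle+h_t(w-c_t),&t\le n,\\
\frac12\|w-u\|_H^2,&t>n.
\end{cases}
$$
For $t\le n$ and $w\in\Omega$, property 2 gives $\|\nabla h_t(w-c_t)\|\le8$. Hence $\|\nabla f_t(w)\|_P\le\sqrt{2K}+8\sqrt K$. For $t>n$, this norm is at most $2$. Thus Assumption 2 holds with $G^2=100K$.

Outside $\mathcal E$, use $f_t(w)=\frac12\|w\|^2$ for all $t$. This sequence satisfies the assumption with the identity matrix, and its regret is nonnegative.

**The learner does not find the hidden direction.** Consider an auxiliary run of the learner, with the same internal randomness, on the losses
$$
\widetilde f_t(w)=\langle\xi_t,w\rangle+d\|w-c_t\|^2,\qquad t\le n.
$$
(If the learner is undefined on some answers, extend it arbitrarily.) Its decision $\widetilde w_t$ is independent of $\xi_t$, and all its queries in round $t$ are independent of $z_t$.

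By Hoeffding's inequality, each such query $w$ satisfies
$$
\langle w-c_t,z_t\rangle\le b\|w-c_t\|
$$
with probability at least $1-e^{-\ell}$. The event $\mathcal V$ that this holds for all queries has probability at least $1-nNe^{-\ell}\ge1-n^{-3}$. On $\mathcal E\cap\mathcal V$, property 4 and induction over the queries show that the real and auxiliary runs coincide for $n$ rounds.

**The regret.** On $\mathcal E\cap\mathcal V$, properties 3 and 4 show that the regret against $u$ is at least
$$
X=\sum_{t=1}^n\Big(\langle\xi_t,\widetilde w_t-u\rangle-\frac32\|z_t\|_H^2-9\alpha^2dn\ell\Big),
$$
because later rounds contribute nonnegative amounts. We have $\mathbb E\langle\xi_t,\widetilde w_t\rangle=0$ and $-\mathbb E\sum_t\langle\xi_t,u\rangle=\alpha dn$. Lemma 4 and $\frac32(J+1)\le\ell$ therefore imply
$$
\mathbb EX\ge\alpha dn-10\alpha^2dn^2\ell=\frac d{40\ell}.
$$

It remains to account for the complement of $\mathcal E\cap\mathcal V$, whose probability is at most $4d/n^3$. Always $X\le n/\sqrt d+\alpha dn^2\le dn$. Also, the regret is always at least $-10n$, since on $\mathcal E$ each of the first $n$ losses varies by at most $2(\sqrt d+8)/d\le10$ over $\Omega$. Consequently,
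$$
\mathbb E[\operatorname{Regret}(T)]\ge\frac d{40\ell}-(dn+10n)\frac{4d}{n^3}
\ge\frac d{40\ell}-\frac{24}{d^4}\ge\frac d{80\ell}.
$$
Some fixed realization of the signs attains this bound. Since $G^2=O(\ln d)$ and $\ell=O(\ln(dN))$, the theorem follows. ∎

### 4.5 Proof of Lemma 4

Write $P=UU^\top$, where the columns of $U$ are $e_i/\sqrt d$ and $Z_S/\sqrt{dn}$. Then $\|Ux\|_H\le\|x\|$ for every $x$.

The set $\{t+1,\dots,n\}$ is a disjoint union of at most $J$ blocks from $\mathcal S$ and a remainder $S_0$ of size at most $n/2^J\le n/d$. Hence
$$
\mathbb E\|z_t\|_H^2\le\alpha^2\big(dnJ+d\,\mathbb E\|Z_{S_0}\|^2\big)\le\alpha^2dn(J+1).
$$

For the event $\mathcal E$, we use a standard bound on quadratic forms. Let $\chi$ be a vector of independent uniform signs, and let $0\preceq M\preceq I$ with $\operatorname{tr}M\le J$. For an independent standard Gaussian vector $\gamma$,
$$
\mathbb Ee^{\chi^\top M\chi/4}=\mathbb Ee^{\gamma^\top M^{1/2}\chi/\sqrt2}
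\le\mathbb Ee^{\gamma^\top M\gamma/4}=\det(I-M/2)^{-1/2}\le e^{J/2}.
$$
By Markov's inequality, $\Pr(\chi^\top M\chi>K-1)\le n^{-4}$.

We apply this bound to the following forms, conditioning on $\xi_t$ for the second:
$$
\frac1{dn}\sum_{S\in\mathcal S}\|Z_S\|^2,\qquad
\frac1{dn}\sum_{S\in\mathcal S}\langle\xi_t,Z_{S\setminus\{t\}}\rangle^2.
$$
In either form, the blocks of level $j$ contribute a matrix of trace at most $1$ and operator norm at most $2^{-j}$. Thus all $n+1$ forms are at most $K-1$, except with probability $2n^{-3}$. In that case $\operatorname{tr}P\le K$. Since each $t$ belongs to $J$ blocks, we also have
$$
\|\xi_t\|_P^2\le1+2(K-1)+2Jd/n\le2K.
$$

Finally, by Hoeffding's inequality, all coordinates of all sums $\sum_{s\le t}\xi_s$ have magnitude at most $\sqrt{2n\ell}$, except with probability $2dne^{-\ell}\le2d/n^3$. Then $\|c_t\|\le\alpha\sqrt{2dn\ell}\le\sqrt{d/n}\le1/d$. ∎

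### 4.6 Proof of Lemma 5

Let $M=2dI-H$, so that $dI\preceq M\preceq2dI$. Set
$$
\theta=\|z\|_H^2+\frac92db^2,\qquad r=\sqrt{(\|z\|_M^2-2\theta)_+},
$$
and define
$$
h(y)=d\|y\|^2-\frac12\big(r-\|y-z\|_M\big)_+^2.
$$

The quantity $(r-\|y-z\|_M)_+$ is the $M$-distance from $y$ to $\{p:\|p-z\|_M\ge r\}$. Therefore
$$
h(y)-\frac12\|y\|_H^2=\sup_{p:\,\|p-z\|_M\ge r}\Big(p^\top My-\frac12\|p\|_M^2\Big).
$$
This is a supremum of affine functions, which proves property 1.

Since $r\le\|z\|_M$, the term subtracted in the definition of $h$ has local Lipschitz constant at most
$$
\sqrt{2d}\,(r-\|y-z\|_M)_+\le\sqrt{2d}\,\|y\|_M\le2d\|y\|
$$
at $y$. This proves property 2.

Property 3 follows from $h(z)=\frac12\|z\|_H^2+\frac12(\|z\|_M^2-r^2)\le\frac12\|z\|_H^2+\theta$.

For property 4, suppose that $\langle y,z\rangle\le b\|y\|$. Then
$$
y^\top Mz\le2db\|y\|+\|y\|_H\|z\|_H
\le\frac d2\|y\|^2+4db^2+\|z\|_H^2
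<\frac12\|y\|_M^2+\theta.
$$
Equivalently, $\|y-z\|_M^2>\|z\|_M^2-2\theta$. Hence either $r=0$ or $\|y-z\|_M>r$. In both cases the subtracted term vanishes near $y$. ∎

### 4.7 Proof of Theorem 3

Only $O(\log^2T)$ experts are active in a round, which gives the gradient count.

Let $r_t^e=\langle\nabla f_t(w_t),w_t-w_t^e\rangle$. By the choice of $w_t$, we have $\sum_{e\text{ active}}\pi_e\eta_er_t^e=0$. The total weight of all experts thus remains equal to their number, $E=O(T\log T)$. We have $|\eta_er_t^e|\le\frac12$, and $\ln(1+x)\ge x-x^2$ for $x\ge-\frac12$. So each expert $e=(I,j)$ satisfies
$$
\sum_{t\in I}\big(r_t^e-\eta_e(r_t^e)^2\big)\le\frac{\ln E}{\eta_e}. \tag{10}
$$

If $G^2>RT$, the theorem follows from the trivial regret bound $RT$. Otherwise, let $I\in\mathcal I$ be an interval on which (1) holds, and choose the smallest $j$ with $2^jR\ge G^2$. Then $2^jR\le2G^2+R$, and for $e=(I,j)$,
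$$
f_t(w_t)-f_t(w_t^e)\le r_t^e-\frac12\|w_t-w_t^e\|_H^2\le r_t^e-\frac{(r_t^e)^2}{2G^2}\le r_t^e-\eta_e(r_t^e)^2.
$$
By (10) and Theorem 1, the regret on $I$ is $O((G^2+R)(\log T+d\log2a))$. This covers $I=[1,T]$.

Every interval of length $\tau$ is a disjoint union of at most $2\lceil\log_2(\tau+1)\rceil$ members of $\mathcal I$ (Daniely et al., 2015, Lemma 1.2). Summing over these members completes the proof. ∎

## 5 Conclusion and future work

For strongly convex and Lipschitz losses under gradient feedback, not knowing the Euclidean norm adds $\widetilde\Theta(dG^2)$ to the $\Theta(G^2\log T)$ minimax regret. The cost does not grow with the condition number, and it persists for randomized learners that examine each loss at polynomially many points.

Several questions remain. The additive term is determined only between $d/\log^2d$ and $d\log(1+\min\{d,\log T\})$. FLN solves a convex program over matrices in each round, and we do not know whether updates as cheap as those of ONS can attain its regret. We also do not know whether Theorem 1 can be matched with one gradient per round when $G$ is unknown.
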